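# Provably Complete Offline RL with Options: Whatever Can Be Verified Can Be Learned

Claude

*Autonomous unpublished manuscript*

## Abstract

Options make offline reinforcement learning (RL) sample-efficient when the data cover them and they terminate at few states. We prove the converse, on every instance. Suppose that a test confirms from $n$ logged episodes that a policy has value at least $v$. The test may be tailored to the environment, but its soundness may rest only on the Markov property. Then the policy decomposes into options that retain value $v$, have concentrability at most $12n$, and terminate at no more than $24H^2n^2$ states, where $H$ is the horizon. We then give an algorithm that receives no such decomposition and matches all such tests for a policy class $\Pi$. Given the behavior policy, it needs $\tilde O((H^3n^2+Hn\log|\Pi|)/\epsilon^2)$ episodes of state-option transitions, or $n^{2+o(1)}$ episodes of state-action transitions without option labels. These bounds assume no coverage and do not depend on the numbers of states and actions. No algorithm can improve the exponent 2.

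## 1 Introduction

Long horizons are a central obstacle in offline RL. A logged episode rarely follows a new policy from start to finish, and in a large environment most states are never seen twice. Options (Sutton et al., 1999) offer a middle course: cut behavior into temporally extended pieces, evaluate each piece, and join the pieces at a few decision states.

Hu and Leung (2023) gave this idea a sample-complexity guarantee. Their bounds are governed by the concentrability of the options and the number of decision states, so they are small when suitable options are supplied. Two questions remain. Is hierarchy one favorable structure among many, or is it present whenever offline RL succeeds? Can suitable options be found from the data? Hu and Leung leave the second question to future work. Worst-case lower bounds cannot settle the first, because they say nothing about a given environment.

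We answer both questions for methods that assume only the Markov property. First, we show that any value that can be verified from $n$ episodes is retained by options with concentrability $O(n)$ and $O(H^2n^2)$ decision states (Theorem 1). Second, we propose **P**essimistic **O**ption **D**iscovery and **S**election (PODS), which attains every such value with about $n^2$ episodes under both data-collection procedures of Hu and Leung (Theorems 3 and 4). Third, we show that the square is unavoidable (Theorem 2). Thus the best option decomposition determines, up to a polynomial, how much data is needed to certify a policy in each environment.

## 2 Related Work

**Learning with Options.** Brunskill and Li (2014) and Fruit and Lazaric (2017) analyze options online. Offline, Guo et al. (2017) use options to shorten importance weights, and Deng and Hanna (2026) evaluate hierarchical policies from primitive transitions. Ajay et al. (2021) extract skills from logged data. McGovern and Barto (2001) and Stolle and Precup (2002) propose frequently visited states as subgoals. None of these works shows that options are necessary.

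**Offline RL.** Our first subroutine is a capped version of the marginalized importance sampling recursion of Xie et al. (2019), whose analysis requires all states to be visited often. Capping is used by Thomas et al. (2015) and, recursively, by Huang et al. (2023). The closest upper bound is that of Mou and Qian (2024). By Rao–Blackwellization, they show that on-policy temporal difference learning competes with bootstrapping on any well-visited subgraph. Our concavity argument is an off-policy counterpart. Jiang and Li (2016) and Jia et al. (2024) obtain lower bounds from tree-shaped and lifted MDPs, which our unfolding resembles. Yin and Wang (2021) give instance-dependent tabular bounds after a burn-in. To our knowledge, no earlier result compares one learner with every sound test, on every MDP, at every sample size.

**Competitive Testing.** Our benchmark follows Acharya et al. (2011), who compete with tests that know the distributions but not the names of the symbols. Goldwasser et al. (2021) exhibit a quadratic gap between verifying and learning in supervised learning. Ariu et al. (2025) study policy testing with a generative model.

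## 3 Preliminaries

### 3.1 Episodic MDPs and Hierarchical Policies

An *environment* $M$ has finitely many states and actions. Each state has a timestep in $[H]$, and the initial state $s_1$ is the only one with timestep 1. Action $a$ at state $s$ yields a nonnegative reward, and either ends the episode or leads to a state with a larger timestep. The joint law of these outcomes depends only on $(s,a)$, and $P$ denotes the transition kernel. The total reward along any possible path is at most 1.

Each state has a *feature*, which includes its timestep, and policies act on features. Features may identify states, as in the tabular setting, but nothing is assumed about their relation to the dynamics.

A *policy with $m$ options* assigns to each feature $x$ and action $a$ a nonnegative $m\times m$ matrix $\pi(a|x)$, such that $\sum_a\pi(a|x)$ is row-stochastic. Entry $(o,o')$ is the probability that an agent who arrives holding option $o$ plays $a$ and leaves holding $o'$. The agent starts with option 1, represented by the row vector $e_1$. This includes the hierarchical policies of Hu and Leung. Policies with $m=1$ are *Markov*. We write $V^\pi$ for the value of $\pi$, and $|w|$ for the sum of the entries of a nonnegative vector $w$.

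The learner receives $K$ independent episodes of a known behavior policy $\rho$ and a finite policy class $\Pi$. Section 5.3 treats unknown $\rho$. Let $d(s)$ be the probability that a $\rho$-episode visits $s$, so that $\sum_s d(s)\le H$.

### 3.2 Verifiable Values

The *transcript* of a dataset lists its features, actions and rewards, and records which visits are to the same state.

**Definition 1 (Verifiable value).** The claim $V^\pi\ge v$ is *$n$-verifiable* in $M$ if some randomized test of the transcript of $n$ episodes of $\rho$

- accepts with probability at least $2/3$ in $M$, and
- accepts with probability at most $1/3$ in every environment where $V^\pi<v$.

Let $v_n(\pi)$ be the supremum of these $v$, and define
$$\mathrm{SubOpt}_n(\hat\pi):=\max_{\pi\in\Pi}v_n(\pi)-V^{\hat\pi}.$$

The test may depend arbitrarily on $(M,\rho,\pi,v)$. For example, it may contain a perfect simulator of $M$, which it only has to check. Every valid lower confidence bound computed from the transcript gives such a test.

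### 3.3 Option Decompositions

A *segment* $\sigma$ is a nonempty sequence of consecutive state-action pairs. We write $\pi(\sigma)$ for the product of the policy matrices along it, and $P(\sigma)$ for the product of its internal transition probabilities. The next-state law and mean reward of its last pair are $P(s|\sigma)$ and $r(\sigma)$.

**Definition 2 (Option decomposition).** A *decomposition* consists of a termination rule $\beta(\sigma,s)\in\{0,1\}$ and a set $\mathcal G$ of segments. After each action, the *current segment* is the part of the episode since the last termination, or since $s_1$ if there has been none. If it is $\sigma$ and the next state is $s$, a new segment starts at $s$ exactly when $\beta(\sigma,s)=1$. An episode is *alive* while all its current segments so far belong to $\mathcal G$.

Each piece is an execution of a semi-Markov option that follows $\pi$ and terminates according to $\beta$. Rewards earned after leaving $\mathcal G$ are written off.

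Let $d(\sigma)$ be the probability that $\sigma$ becomes current under $\rho$. Let $\theta(\sigma)$ be the probability that it becomes current under $\pi$ and the episode is then still alive. Put $W(\sigma):=\theta(\sigma)/d(\sigma)$. Throughout, $0/0=0$ and $x/0=\infty$ for $x>0$. A decomposition has the following parameters.

- Its *retained value* is $\sum_\sigma\theta(\sigma)r(\sigma)$, which is at most $V^\pi$.
- Its *concentrability* is $C:=1\vee\max_\sigma W(\sigma)$.
- $Z\le H$ is the expected number of terminations that $\pi$ makes while alive.
- $\overline Z$ is the number of *decision states*, at which some segment terminates.
- Its *load* is $N:=\sum_s N(s)$, summed over decision states, where $N(s):=\max\{1\vee W(\sigma):\beta(\sigma,s)=1\}$.

The parameters $C,Z,\overline Z$ correspond to those of Hu and Leung. The load refines their product $C\overline Z$, since $\overline Z\le N\le C\overline Z$.

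**Example 1.** Suppose that a single doorway state alternates with a uniformly random one of $S$ room states. There are two actions, $\rho$ is uniform, and $\pi$ is deterministic. Take $\mathcal G$ to contain every segment. Never terminating gives $C=2^H$, and always terminating gives $\overline Z=\Omega(HS)$. Terminating at doorways gives $C=4$ and $N\le2H$.

The first theorem says that every verifiable policy has structure of this kind. (See Appendix A for the proof.)

**Theorem 1 (Options are necessary).** *For every $M,\rho,\pi$ and $n\ge1$, there is a decomposition with retained value at least $v_n(\pi)$ and*
$$C\le12n,\qquad \overline Z\le N\le24H^2n^2 .$$
*Each of its decision states satisfies $d(s)\ge1/(24Hn^2)$. This holds even for arbitrary history-dependent $\rho$ and $\pi$.*

The second theorem limits how well one learner can compete with all tests. (See Appendix B for the proof.)

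**Theorem 2 (Information-theoretic lower bounds).** *There is an absolute constant $c>0$ for which the following hold.*

*(a) For all large $n$, there is a family of environments with $H=O(\log n)$, three actions, uniform $\rho$ and two Markov candidates, such that any learner with $K\le cn^2/\log^5n$ has $\mathbb E\,\mathrm{SubOpt}_n>1/4$ on some member. The learner may output any policy.*

*(b) For all large $n$ and all $\ell\ge1$, the same conclusion holds for a family with $H=2$, Markov policies and $|\Pi|=2^\ell$, when $K\le cn\ell$.*

*(c) For $m\ge20$, there are a behavior policy with $m$ options, a policy $\pi$, and a family with $H=2$ on which $v_n(\pi)\ge0.9$ for an absolute constant $n$. Any lower confidence bound that is valid with probability $2/3$ in every environment and uses $K\le\sqrt m/3$ episodes is below $0.8$ with probability over $1/2$ on some member.*

## 4 The PODS Algorithm

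Fix a decomposition. Let $\nu_o(b)$ be the probability that a $\rho$-episode starts a segment at $b$ and arrives there holding option $o$. Define $\kappa_o(b)$ in the same way for $\pi$-episodes that are alive. Thus $\nu(s_1)=\kappa(s_1)=e_1$.

Call a segment *admissible* if it has no internal termination. If $\sigma$ is admissible and starts at $b$, then
$$d(\sigma)=|\nu(b)\rho(\sigma)|P(\sigma),\qquad \theta(\sigma)=|\kappa(b)\pi(\sigma)|P(\sigma)\,\mathbb I[\text{all prefixes of }\sigma\text{ are in }\mathcal G].\tag{1}$$
Here $\sigma$ counts as one of its own prefixes. The unknown factor $P(\sigma)$ cancels in $W(\sigma)$. A learner therefore needs only the vectors $\nu(b)$ and $\kappa(b)$, however many states lie inside the options.

**Algorithm 1 (PODS).**

1. For each $\pi\in\Pi$, compute a certificate $L(\pi)$ in one forward pass. Use Subroutine 2 if all policies are Markov, and Subroutine 3 otherwise.
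2. Output $\hat\pi\in\arg\max_{\pi\in\Pi}L(\pi)$ and its certificate.

The following lemma drives both Theorem 1 and the analysis of PODS. It shows that a decomposition loses no verifiable value if it rarely runs through a state where two episodes meet. (See Appendix A for the proof.)

**Lemma 1 (Unfolding).** *For a decomposition, let $p$ be the probability that a $\rho$-episode leaves $\mathcal G$. Let $g(s)$ be the probability that it moves to $s$ without terminating. If*
$$np+n^2\sum_s g(s)d(s)\le\tfrac16,\tag{2}$$
*then the retained value is at least $v_n(\pi)$.*

## 5 Data-Collection and Suboptimality Analysis

Throughout this section, $0<\delta\le1/3$.

### 5.1 Learning from State-Option Transitions

Suppose that the log records each selected option, its cumulative reward and the state where it ends. We treat the logged options as black-box actions, which may skip timesteps. Hierarchical policies are then Markov. This subsection covers every setting with Markov $\rho$ and $\Pi$, including primitive data from a flat behavior policy.

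**Subroutine 2 (Pooling).** Let $\iota:=\log(|\Pi|\log_2(2K)/\delta)$. For each cap $C'\in\{1,2,4,\dots\}$ such that $\eta:=\sqrt{C'\iota/(HK)}\le1/H$, do the following.

1. Give each episode weight 1, and set $\hat V=0$.
2. Process the observed states $s$ in order of timestep.
   - *Pool:* replace the weights of the episodes that visit $s$ by their average.
   - *Advance:* for each such episode, with weight $w$, action $a$ and reward $r$ at $s$, set
   $$w\leftarrow\min\Big\{C',\frac{w\,\pi(a|s)}{(1+\eta)\rho(a|s)}\Big\},\qquad\text{then}\qquad \hat V\leftarrow\hat V+\frac{wr}{K}.$$
3. Record $\hat V-H\eta$.

Return as $L(\pi)$ the largest of zero and the recorded values.

In effect, the subroutine terminates an option wherever two episodes meet. This one rule competes with all termination rules at once. (See Appendix C for the proof.)

**Theorem 3 (Markov policies).** *In every environment, with probability at least $1-\delta$, we have $L(\pi)\le V^\pi$ for all $\pi\in\Pi$. For every $\pi\in\Pi$ and every decomposition with retained value $v$,*
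$$\mathbb E\,(v-L(\pi))_+\le4\sqrt{\frac{HC\iota}{K}}+\sqrt{\frac{ZN}{K}}.\tag{3}$$
*Consequently, for every $n\ge1$,*
$$\mathbb E\,\big(\mathrm{SubOpt}_n(\hat\pi)\big)_+\le14\sqrt{\frac{Hn\iota}{K}}+5\sqrt{\frac{H^3n^2}{K}}+\delta.\tag{4}$$

By Theorem 2(a,b), the resulting sample size $n^2+n\log|\Pi|$ is optimal at constant accuracy, up to logarithms and powers of $H$.

### 5.2 Learning from State-Action Transitions

Now every transition takes one timestep, $\rho$ and the candidates have $m$ options, and no option labels are logged. Episodes that meet are no longer exchangeable, because they may hold different options. We must therefore estimate $\nu(b)$. An entry of size $n^{-3}$ can matter, and with $n^2$ episodes it would usually go unobserved even if labels were logged. We infer such entries from the segments that enter $b$, and choose the termination rule to make this inference stable.

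The subroutine accesses the data through *queries*. For a function $f$ from episodes to $[0,1]$, a fresh batch of episodes gives numbers $l(f)$ and $u(f)$ such that, with high probability,
$$0\le l(f)\le\mathbb E_\rho f\le u(f),\qquad(1-\eta)u(f)\le l(f)+\tau.\tag{5}$$

It maintains bounds $\underline\nu(b)\le\nu(b)\le\overline\nu(b)$ and $\underline\kappa(b)\le\kappa(b)$. For a segment $\sigma$ from $b$, write $\underline\nu(\sigma):=\underline\nu(b)\rho(\sigma)$ and $\overline\nu(\sigma):=\overline\nu(b)\rho(\sigma)$. Define
$$\underline p(\sigma):=\frac{\underline\nu(\sigma)}{|\overline\nu(\sigma)|},\qquad \overline p(\sigma):=1\wedge\frac{\overline\nu(\sigma)}{|\underline\nu(\sigma)|},\qquad y(\sigma):=1-\frac{|\underline\nu(\sigma)|}{|\overline\nu(\sigma)|},\qquad w(\sigma):=\frac{\underline\kappa(b)\pi(\sigma)}{|\overline\nu(\sigma)|}.$$
Minima and inequalities of vectors are entrywise. The vectors $\underline p$ and $\overline p$ bracket the law of the behavior policy's option given $\sigma$, and $y$ measures the relative uncertainty in $d(\sigma)$.

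In this subsection, $C:=12n$. Let $\mathcal G$ consist of the segments all of whose prefixes have $|w|\le C$, and reset $w$ to zero outside $\mathcal G$. The *score* of $\sigma$ is $z(\sigma):=(\overline p(\sigma),w(\sigma)/C)\in[0,1]^{2m}$. Finally, let $q$ be the law of the behavior policy's option given the episode's entire past. It is proportional to $e_1\rho(\text{past})$.

**Subroutine 3 (Trimming).** The parameters $\eta,\tau,\zeta,g_0$ and $y_0<\dots<y_J$ are set in Appendix D.

1. Let $B$ be the set of states seen in an initial batch. No segment terminates outside $B$. Set $\underline\nu(s_1)=\overline\nu(s_1)=\underline\kappa(s_1)=e_1$.
2. For $h=2,\dots,H$, process all $s\in B$ with timestep $h$ in parallel. Below, $\sigma$ is the segment from which an episode moves to $s$, and queries are zero on episodes that miss $s$.
   - (a) Let $y(s)$ be the smallest $y_j$, $j<J$, with $u(\mathbb I[y(\sigma)>y_j])\le g_0/2$. If there is none, let $y(s)=1$.
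   - (b) Start with $t=(1,\dots,1)\in\mathbb R^{2m}$, and let $T:=\{\sigma:y(\sigma)\le y(s),\ z(\sigma)\le t\}$. Query $f_i:=z_i\mathbb I_T/t_i$ for all $i$. If some $i$ has $t_i>\zeta$ and $u(f_i)\le\tau/\eta$, halve one such $t_i$, update $T$ and query again. Otherwise stop.
   - (c) Set $\beta(\sigma,s):=\mathbb I[\sigma\in T]$. Using the last answers of (b) and one more batch, set
   $$\overline\nu_o(s):=\min\{t_ou(f_o),\,u(q_o\mathbb I_T)\},\qquad \underline\nu_o(s):=\max\{t_o\,l(\underline p_o\mathbb I_T/t_o),\,l(q_o\mathbb I_T)\},$$
   $$\underline\kappa_o(s):=C\,t_{m+o}\,l(f_{m+o}).$$
3. Return $L(\pi):=C\cdot l\big(C^{-1}\sum_h|w(\sigma_h)|\,r_h\big)$, where $\sigma_h$ and $r_h$ are an episode's current segment and reward at timestep $h$.

Thus an option terminates at $s$ unless its arrival would dominate an estimate there or is unusually uncertain. (See Appendix D for the proof of the next theorem.)

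**Theorem 4 (Hierarchical policies).** *Fix integers $n,J\ge1$ and $\epsilon\in(0,1)$. With*
$$K=\tilde O\left(\frac{m^2H^4(6H)^{2J}}{\epsilon^2}\;n^2\Big(\frac{Hn}{\epsilon}\Big)^{1/J}\log\frac{|\Pi|}{\delta}\right)$$
*episodes, in every environment and with probability at least $1-\delta$,*
$$v_n(\pi)-\epsilon\le L(\pi)\le V^\pi\qquad\text{for all }\pi\in\Pi.$$
*In particular, $\mathrm{SubOpt}_n(\hat\pi)\le\epsilon$.*

Take $J=\lceil\sqrt{\log n/\log(6H)}\rceil$. Then $K=n^{2+o(1)}$ whenever $H$, $m$, $1/\epsilon$ and $\log(|\Pi|/\delta)$ are $n^{o(1)}$, which matches Theorem 2(a). By Theorem 2(c), some polynomial dependence on $m$ is necessary. Since $v_n$ is nondecreasing in $n$, the learner simply uses the largest $n$ that its data allow.

### 5.3 Further Discussion

The behavior policy and its options can also be learned, without being identifiable. (See Appendix E for the proof.)

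**Corollary 1 (Unknown behavior policy).** *Let $\delta<1/6$. Suppose that $\rho$ belongs to a known finite class $\mathcal R$ of policies of the type required by Theorem 3 or Theorem 4. Fit $\hat\rho$ by maximum likelihood on $\lceil2K\delta^{-2}\log(|\mathcal R|/\delta)\rceil$ additional episodes, and run PODS with $\hat\rho$. Then validity of the certificates, bound (4) and Theorem 4 continue to hold, with $2\delta$ added to the failure probabilities and to the right side of (4).*

- **Choice of subgoals.** By Theorem 1, frequently visited states are the only subgoals that are ever needed. This supports the heuristics cited in Section 2.
- **When nothing helps.** If every $s\ne s_1$ has $d(s)<1/(24Hn^2)$, the decomposition of Theorem 1 never terminates. Trajectory importance sampling, truncated at $12n$, then matches every test up to $\epsilon$ with $O(n/\epsilon^2)$ episodes.
- **Scope.** A method that trusts a function class is not sound in every environment, so it may exceed $v_n$. PODS takes polynomial time per candidate, but it enumerates $\Pi$.

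## 6 Conclusions

When only the Markov property is trusted, a policy can be certified from few episodes exactly when it decomposes into well-covered options with few decision states, up to polynomial factors. The decomposition need not be supplied, and the optimal overhead relative to a tailored test is quadratic. The optimal powers of $H$ and $m$ remain open, as does the removal of the $n^{o(1)}$ factor from Theorem 4.

## A Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* We build an environment $M'$ that remembers the current segment. Its states are pairs $(\sigma,s)$, where $\sigma$ is empty or ends before the timestep of $s$. Such a pair has the feature of $s$.

Consider action $a$ at $(\sigma,s)$, and let $\sigma'=(\sigma,s,a)$. If $\sigma'\notin\mathcal G$, the episode ends with no reward. Otherwise the reward and the next state $s'$, if any, are drawn as in $M$. The process moves to $(\emptyset,s')$ if $\beta(\sigma',s')=1$, and to $(\sigma',s')$ otherwise. The value of $\pi$ in $M'$ is exactly the retained value.

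Generate $n$ episodes of $\rho$ in $M$, and map them to $M'$ by this rule. The two transcripts can differ only in two ways. Either an episode leaves $\mathcal G$, or two episodes visit the same state and at least one moves there without terminating. By independence and a union bound, this has probability at most the left side of (2).

A test for an $n$-verifiable claim $V^\pi\ge v$ therefore accepts in $M'$ with probability at least $2/3-1/6>1/3$. Its soundness implies that the retained value is at least $v$. ∎

*Proof of Theorem 1.* Let $\Lambda=24Hn^2$. We define $\mathcal G$ and $\beta$ by induction on the timestep of the last state of a segment.

Let $\theta^-(\sigma)$ be the probability under $\pi$ that $\sigma$ becomes current and all earlier current segments are in $\mathcal G$. Both $\theta^-(\sigma)$ and $d(\sigma)$ depend only on earlier choices. Put $\sigma\in\mathcal G$ if and only if $\theta^-(\sigma)\le12n\,d(\sigma)$. This determines $W(\sigma)$, and we set
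$$\beta(\sigma,s)=1\iff1\vee W(\sigma)\le\Lambda d(s).$$
Then $C\le12n$, every decision state has $d(s)\ge1/\Lambda$, and $N\le\Lambda\sum_sd(s)\le H\Lambda$.

It remains to check (2). For $\sigma\notin\mathcal G$, the numbers $\theta^-(\sigma)$ are probabilities of disjoint events. Hence
$$p\le\sum_{\sigma\notin\mathcal G}d(\sigma)\le\frac1{12n}\sum_{\sigma\notin\mathcal G}\theta^-(\sigma)\le\frac1{12n}.$$
If $\beta(\sigma,s)=0$, then $d(s)\le(1+W(\sigma))/\Lambda$. An episode has at most $H$ current segments, so
$$\sum_sg(s)d(s)\le\frac1\Lambda\sum_{\sigma,s}d(\sigma)P(s|\sigma)\big(1+W(\sigma)\big)\le\frac1\Lambda\sum_\sigma\big(d(\sigma)+\theta(\sigma)\big)\le\frac{2H}{\Lambda}=\frac1{12n^2}.$$
Lemma 1 now applies. ∎

## B Proof of Theorem 2

We use two tests. The first is the uniformity test of Paninski (2008) and Valiant and Valiant (2017). With $O(\sqrt k/\alpha^2)$ samples and error probability $1/3$, it distinguishes the uniform law on $k$ points from every law at total variation distance more than $\alpha$.

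The second looks for a *split*: two visits with the same feature but different states. In a given environment, choose for each feature $z$ a state $c(z)$ with that feature that $\rho$ visits most often. Call these states *canonical*.

**Lemma 2.** *Consider $k$ features with a common timestep. If their noncanonical states have total visitation probability above $\alpha$, then $O(\sqrt k/\alpha)$ episodes contain a split with probability at least $2/3$.*

*Proof.* Let $\alpha_z$ be the noncanonical mass of feature $z$. Sort its states by decreasing mass, and assign them alternately to two groups. Each group has mass at least $\alpha_z/2$.

Draw a Poisson$(\lambda)$ number of episodes, and put $t_z=\lambda\alpha_z/2$. The group counts are independent, so the probability of no split is at most
$$\prod_z\big(1-(1-e^{-t_z})^2\big)\le\exp\Big(-\tfrac14\sum_z\min\{t_z,t_z^2\}\Big).$$
Either the $t_z\ge1$ or the $t_z<1$ sum to at least $\lambda\alpha/4$. By Cauchy–Schwarz, the last sum is at least $\min\{\lambda\alpha/4,(\lambda\alpha/4)^2/k\}$. Take $\lambda$ to be a large multiple of $\sqrt k/\alpha$. Then the displayed probability and the probability of drawing more than $2\lambda$ episodes are both at most $1/6$. ∎

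In the families below, each state is its own feature.

### B.1 Part (a)

**Construction.** Let $S\ge16$ and $H=\lceil\log_2S\rceil+6$. The actions are $\star,+,-$, and $\rho$ is uniform. Besides $s_1$, the states are $(h,x,b)$, with $2\le h\le H$, column $x\in\mathbb Z_S$ and $b\in\{\pm1\}$. An environment is specified by signs $f_h(x)\in\{\pm1\}$.

- From $s_1$, the process moves to $(2,x,b)$ with uniform $x$. Here $b=-1$ if the action was $-$, and $b=1$ otherwise.
- At $(h,x,b)$ with $h<H$, action $\star$ leads to $(h+1,x,bf_h(x))$, and action $\pm$ leads to $(h+1,x+1,\pm1)$.
- At $(H,x,b)$, the reward is 1 if the action is $\star$ and $bf_H(x)=1$. All other rewards are zero.

Draw a uniform sign $\xi$. Independently for each column, draw its signs uniformly subject to $\prod_{h=2}^Hf_h(x)=\xi$. The candidate $\pi^\pm$ plays $\pm$ first and $\star$ afterwards. Thus $V^{\pi^\xi}=1$.

**Learning is hard.** Suppose that $K\le S/(20H)$. Call $f_h(x)$ *exposed* if a logged episode plays $\star$ in column $x$ at timestep $h$. The logged columns and actions are independent of the signs. Together with the exposed signs, they determine the data.

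An episode visits a given column with probability at most $H/S$, and never returns after leaving it. Given a visit, its number of $\star$ actions there is dominated by a variable $G$ with $\mathbb P(G=j)=\frac23\,3^{-j}$, for which $\mathbb E\,2^G=2$. By Markov's inequality, some column has all its signs exposed with probability at most
$$S(1+H/S)^K\,2^{-(H-1)}<0.04.$$

Now run the output policy for one episode. If its first column is $x_0$, it stays in the window $x_0,\dots,x_0+H-2$. The data meet this window with probability at most $2HK/S\le0.1$.

Condition on $x_0$ and on the logged columns and actions, outside these two events. Reveal the exposed signs and all $f_h(x)$ with $h<H$ and $x$ in the window. Each column has an unrevealed sign, so the revealed signs are independent of $\xi$. Together with the randomness of the learner and its policy, they determine the final state and action. A reward requires $b\,\xi\prod_{h<H}f_h(x)=1$, which has probability $1/2$. Hence $\mathbb E V^{\hat\pi}\le0.64$.

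**Verifying is easy.** Fix a member $M$, and let $\alpha=1/(300H)$. Call an episode *regular* if its features, actions and rewards can occur in $M$. The test accepts if all three checks below pass.

1. Every episode is regular.
2. The pair (first action, first column) passes the uniformity test on $3S$ points. An undefined column is recorded as 0.
3. There is no split.

With $O(H^2\sqrt S)$ episodes, the test accepts in $M$ with probability at least $2/3$.

Suppose that it accepts with probability above $1/3$ in $M'$, whose visitation probabilities we denote by $d'$. Then irregular episodes have probability at most $\alpha$, and the pair in check 2 is within $\alpha$ of uniform. By Lemma 2, the noncanonical mass on the features of $M$ is at most $\alpha$ at each timestep.

A regular episode is determined by that pair and the later actions, which are uniform and independent of it. So the feature laws in $M'$ and $M$ are within $2\alpha$. In $M$, each state has visitation probability at least $1/(3S)$. Therefore, summing over the features of $M$ at any timestep $h\ge2$,
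$$\sum_z\Big(\frac1{3S}-d'(c(z))\Big)_+\le3\alpha,\tag{6}$$
where a feature absent from $M'$ has $d'(c(z))=0$.

Let $z_h(x)$ be the feature that $\pi^\xi$ reaches in $M$ at timestep $h$ in column $x$. Let $q(x)$ be the probability that its first action leads to $c(z_2(x))$ in $M'$. Since $\rho$ takes that action with probability $1/3$,
$$\sum_xq(x)\ge1-6\alpha,\qquad\sum_x\big(q(x)-1/S\big)_+\le3\alpha.$$

Let $e_h(x)$ be the probability that $\star$ at $c(z_h(x))$ fails to lead to $c(z_{h+1}(x))$ or, for $h=H$, fails to pay 1. Set $e_h(x)=1$ if the state is absent. A failure makes the episode irregular or leads to a noncanonical state. Hence $\frac13\sum_xd'(c(z_h(x)))e_h(x)\le2\alpha$. With (6), this gives
$$\sum_xq(x)e_h(x)\le3\alpha+3(3\alpha+6\alpha)=30\alpha.$$
A union bound over timesteps shows that $V^{\pi^\xi}\ge1-30H\alpha=0.9$ in $M'$. The test is therefore sound.

Given large $n$, choose $S=\Theta(n^2/\log^4n)$ so that the test uses at most $n$ episodes. Then $v_n(\pi^\xi)\ge0.9$, while $S/(20H)=\Omega(n^2/\log^5n)$. The suboptimality, averaged over the family, is at least $0.26$. ∎

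### B.2 Part (b)

The first step leads to a uniform state $x\in[\ell]$, where action $a$ pays $\mathbb I[a=f(x)]$. Here $f$ is uniform on $\{+,-\}^\ell$. The behavior policy and all candidates play $\star$ first. At the second step, $\rho$ plays each of $+$ and $-$ with probability $1/(2k)$, and plays $\star$ otherwise. The candidates are the $2^\ell$ sign functions.

In any environment, consider the event that the second action is the one prescribed by candidate $f$ and pays 1. Under $\rho$, it has probability at most $V^f/(2k)$. In the true environment, it has probability $1/(2k)$. Counting it verifies $V^f\ge0.9$ with $O(k)$ episodes.

If $K\le k\ell/4$, each $f(x)$ is revealed with probability at most $1/4$. Hence $\mathbb EV^{\hat\pi}\le5/8$. Take $k=\Theta(n)$. ∎

### B.3 Part (c)

The actions are pairs $(o,i)\in[m]\times\{0,1\}$. The behavior policy draws a uniform option $o$ and plays $(o,i)$ at both steps, with a fresh fair bit $i$ each time. The candidate $\pi$ plays uniformly at both steps.

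For $f:[m]\to\{0,1\}$, define two environments with no reward at the first step.

- In $M_f$, action $(o,i)$ leads to state $b=i\oplus f(o)$, and every second action pays 1.
- In $M'_f$, it leads to $b=f(o)$, and a second action $(o',i')$ pays $\mathbb I[b=f(o')]$.

To verify in $M_f$, check regularity and the absence of splits with $\alpha=1/50$. This takes $O(1)$ episodes. Consider an environment that passes with probability above $1/3$. Under either policy, its second state is $c(i\oplus f(o))$ except with probability $2\alpha$. Under either policy, the pair formed by $i\oplus f(o)$ and the second action is uniform. The two laws of the second state-action pair are thus within $4\alpha$, so $V^\pi\ge1-5\alpha=0.9$.

Now draw $f$ uniformly. Conditional on no option repeating, the data from $M_f$ and $M'_f$ have the same law. A repetition has probability at most $1/18$ when $K\le\sqrt m/3$.

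The value of $\pi$ in $M'_f$ is $\frac12+2(\bar f-\frac12)^2$, where $\bar f$ is the mean of $f$. By Chebyshev's inequality, this reaches $0.8$ with probability at most $1/12$. Averaged over $f$, a valid bound therefore reaches $0.8$ in $M_f$ with probability at most $\frac13+\frac1{12}+\frac1{18}<\frac12$. ∎

## C Proof of Theorem 3

*Proof.* Order all states by timestep, and let stage $t$ process the $t$-th state. Let $\mathcal F_t$ reveal each episode until it ends or arrives at a state not processed before stage $t$. Given $\mathcal F_t$, the continuations are independent, and the law of each depends only on the state where it waits.

**Step 1: Validity.** Fix $\pi$ and $C'$. Let $\Phi_t$ be $K$ times the credit added to $\hat V$ before stage $t$, plus $\sum_jw_jV^\pi(\text{state where episode }j\text{ waits})$. Finished episodes contribute zero to this sum. Then $\Phi$ starts at $KV^\pi$ and ends at $K\hat V$, and pooling does not change it.

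Advancing an episode at $s$ replaces $wV^\pi(s)$ by $Y=w'(r+V^\pi(s'))\in[0,C']$, where $w'$ is its new weight. The conditional mean of $Y$ is at most $wV^\pi(s)/(1+\eta)$. Put $\lambda=\eta/C'$. Since $e^x\le1+x+x^2$ on $[0,1]$,
$$\mathbb E[e^{\lambda Y}\mid\mathcal F_t]\le1+\lambda(1+\eta)\mathbb E[Y\mid\mathcal F_t]\le e^{\lambda wV^\pi(s)}.$$
So $e^{\lambda\Phi_t}$ is a supermartingale. It follows that $\hat V\le V^\pi+\iota/(\lambda K)=V^\pi+H\eta$, except with probability $e^{-\iota}$. There are at most $\log_2(2K)$ caps, and a union bound proves validity.

**Step 2: Removing the discount.** Fix a decomposition with finite $C$, and take a power of two $C'\in[C,2C]$. If $H\eta>1$, then (3) is trivial. Otherwise, let $\hat V_0$ be the estimate computed without the factor $1+\eta$. Induction on timesteps gives $\hat V\ge(1+\eta)^{-H}\hat V_0\ge(1-H\eta)\hat V_0$. Thus
$$(v-L(\pi))_+\le(v-\hat V_0)_++2H\eta.\tag{7}$$

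**Step 3: Pooling never hurts.** Let $G_t(w)$ be the undiscounted credit earned from stage $t$ onward, starting from weights $w$ and skipping the pooling at stage $t$ only. Let $\mathsf P_t$ denote that pooling. For an $\mathcal F_t$-measurable number $c$, put
$$\Psi(w):=\mathbb E\big[\min\{v,c+G_t(w)\}\mid\mathcal F_t\big].$$

The map $G_t$ is composed of nonnegative linear maps and minima with constants. Hence $\Psi$ is nondecreasing and concave. Episodes waiting at the same state have exchangeable continuations, so $\Psi$ is symmetric in their weights. Jensen's inequality gives
$$\Psi(\mathsf P_tw)\ge\Psi(w).\tag{8}$$
An extra weight vector $\Delta\ge0$ adds at most the credit that it would earn without caps. That credit has conditional mean at most $|\Delta|/K$. Therefore
$$\Psi(w+\Delta)\le\Psi(w)+|\Delta|/K.\tag{9}$$

**Step 4: Comparison with ideal weights.** Let $A_t$ assign to each episode the weight $W(\sigma)$ of its latest current segment, or 1 before its first action. Let $c_t$ be the sum of $W(\sigma)r/K$ over all steps processed before stage $t$, where $\sigma$ and $r$ are that step's current segment and reward.

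Let $s$ be the state processed at stage $t$. Obtain $D_t$ from $A_t$ by giving weight $\kappa(s)/\nu(s)$ to the episodes that terminate at $s$. By (1) and $W\le C'$, advancing from $D_t$ produces weights at least $A_{t+1}$. Hence
$$c_t+G_t(D_t)\ge c_{t+1}+G_{t+1}(\mathsf P_{t+1}A_{t+1}),\tag{10}$$
where the last term is zero after the final stage.

Let $E_t=|D_t|-|A_t|$. With $c=c_t$, monotonicity, (9) and (8) give
$$\Psi(\mathsf P_tA_t)\ge\Psi(\mathsf P_tD_t)-(E_t)_+/K\ge\Psi(D_t)-(E_t)_+/K.$$
Take expectations, apply (10) and telescope. With $c_{\rm end}$ denoting the final ideal credit, we obtain
$$\mathbb E(v-\hat V_0)_+\le\mathbb E(v-c_{\rm end})_++\frac1K\sum_t\mathbb E(E_t)_+.$$

Here $c_{\rm end}$ averages $K$ independent variables in $[0,C]$ with mean $v\le1$. The first term is thus at most $\sqrt{C/K}$.

At a decision state $s$, $E_t$ is a sum of $K$ independent copies of
$$\big(\kappa(s)/\nu(s)-W(\sigma)\big)\,\mathbb I[\text{the episode terminates at }s],$$
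where $\sigma$ is the terminating segment. This variable has mean zero. Its variance is at most $\mathbb E[W(\sigma)^2\,\mathbb I]\le N(s)\kappa(s)$. At other states, $E_t=0$. Since $\kappa(s)$ sums to $Z$ over decision states, Cauchy–Schwarz bounds the second term by $\sqrt{ZN/K}$.

Together with (7) and $2\sqrt2+1<4$, this proves (3). For (4), apply Theorem 1 to a maximizer of $v_n$. Then use $Z\le H$ and the fact that $V^{\hat\pi}\ge\max_\pi L(\pi)$ with probability at least $1-\delta$. ∎

## D Proof of Theorem 4

*Proof.* Recall that $C=12n$, and set
$$g_0=\frac1{12Hn^2},\qquad k_0=\Big\lceil\frac1{g_0}\log\frac{2H}{g_0\delta}\Big\rceil,\qquad\eta=\frac{\epsilon}{32H(6H)^J},\qquad y_j=4\eta(6H)^j,$$
$$D=16\Big(\frac{HC}{\epsilon}\Big)^{1/J},\qquad\zeta=\frac{\epsilon}{32H^2Ck_0},\qquad R=\Big\lceil\log_2\frac1\zeta\Big\rceil,\qquad\tau=\frac{\eta g_0}{8mRD}.$$

**Step 1: The good event.** The initial batch has $k_0$ episodes, so $|B|\le Hk_0$. At most $H/g_0$ states have $d(s)\ge g_0$. They all belong to $B$ with probability at least $1-\delta/2$.

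By Bernstein's inequality, a fresh batch of $O(\iota/(\eta\tau))$ episodes gives an empirical mean $\hat f$ with $|\hat f-\mathbb Ef|\le(\eta\,\mathbb Ef+\tau)/4$, except with probability $e^{-\iota}$. Then (5) holds for
$$u=\frac{\hat f+\tau/4}{1-\eta/4},\qquad l=\frac{(\hat f-\tau/4)_+}{1+\eta/4}.$$

Each threshold is halved at most $R$ times, so there are $O(HmR)$ rounds of queries. The queries of a round are determined by earlier batches. One fresh batch can thus serve all states and candidates in that round. The total number of queries is $|\Pi|\cdot\mathrm{poly}(H,k_0,m,R,J)$.

Choose $\iota$ by a union bound so that (5) holds for all queries with probability at least $1-\delta/2$. The number of episodes is $k_0+O(HmR\iota/(\eta\tau))$, which is the stated bound. From now on, fix $\pi$ and work on these events. Sums over segments range over admissible segments that start in $B$.

**Step 2: Validity.** We show by induction on timesteps that $\underline\nu\le\nu\le\overline\nu$ and $\underline\kappa\le\kappa$.

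For a segment from $b$ with $d(\sigma)>0$, the vector $p(\sigma):=\nu(b)\rho(\sigma)/|\nu(b)\rho(\sigma)|$ lies between $\underline p(\sigma)$ and $\overline p(\sigma)$. Write $T_s$ for the final set $T$ at $s$. Then
$$\nu(s)=\mathbb E[p\,\mathbb I_{T_s}]=\mathbb E[q\,\mathbb I_{T_s}],$$
so (5) gives both bounds on $\nu(s)$. By (1),
$$\underline\kappa(s)\le\mathbb E[w\,\mathbb I_{T_s}]\le\sum_{\sigma\in T_s\cap\mathcal G}\underline\kappa(b)\pi(\sigma)P(\sigma)P(s|\sigma)\le\kappa(s),\tag{11}$$
where $b$ is the first state of $\sigma$. This completes the induction. It follows that $d(\sigma)|w(\sigma)|\le\theta(\sigma)$, and hence $L(\pi)\le V^\pi$.

**Step 3: The discovered options retain $v_n(\pi)$.** Suppose that $\sigma\notin\mathcal G$ and all its proper prefixes are in $\mathcal G$. Then
$$C\,d(\sigma)\le C|\overline\nu(\sigma)|P(\sigma)\le|\kappa(b)\pi(\sigma)|P(\sigma).$$
The right side is the probability that $\pi$ first leaves $\mathcal G$ at $\sigma$. Summing shows that a $\rho$-episode leaves $\mathcal G$ with probability at most $1/C$.

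For $s\notin B$, we have $g(s)\le d(s)\le g_0$. For $s\in B$, step (a) excludes arrivals of probability at most $g_0/2$. Each halving in step (b) excludes only arrivals with $f_i>1/2$, which have probability at most $2\tau/\eta$. Thus
$$g(s)\le g_0/2+4mR\tau/\eta\le g_0.$$
Condition (2) follows, and Lemma 1 shows that the retained value is at least $v_n(\pi)$.

**Step 4: Almost all segments have accurate weights.** Errors enter $\underline p$ and $\overline p$ through both numerator and denominator, so a naive bound doubles at each timestep. We instead show that each larger level of error affects a much smaller mass.

For $x\in[0,1]$, define the *excess* of a state and of a segment by
$$e_x(s):=\big|\big((1-x)\overline\nu(s)-\underline\nu(s)\big)_+\big|,\qquad e_x(\sigma):=P(\sigma)\big|\big((1-x)\overline\nu(\sigma)-\underline\nu(\sigma)\big)_+\big|.$$
Both are nonincreasing in $x$. Let $\Sigma_h$ be the set of segments ending at timestep $h$, and put $X_h(x):=\sum_{\sigma\in\Sigma_h}e_x(\sigma)$. Then $X_1(0)=0$.

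For a row vector $a$ and a nonnegative matrix $Q$, we have $(aQ)_+\le a_+Q$. The policy matrices sum to a stochastic matrix, so
$$X_{h+1}(x)\le\sum_{\sigma\in\Sigma_h}\ \sum_{s:\beta(\sigma,s)=0}e_x(\sigma)P(s|\sigma)+\sum_{s\in B_{h+1}}e_x(s),\tag{12}$$
where $B_{h+1}$ is the part of $B$ with timestep $h+1$.

Put $\mu_0:=1$ and, for $j\ge1$,
$$\mu_j:=\max_h\sum_{\sigma\in\Sigma_h:\,y(\sigma)>y_j}P(\sigma)|\overline\nu(\sigma)|.$$
At each timestep, the segments with $y(\sigma)>y_j$ have $\rho$-probability at most $\mu_j$. Fix $j<J$ and $x\ge0$ with $x+3y_j\le1$. We bound $e_{x+3y_j}(s)$ in two cases.

*Case 1: $y(s)>y_j$.* The queries $q_o\mathbb I_T$ and (5) give $e_{x+3y_j}(s)\le e_\eta(s)\le m\tau$. By step (a), arrivals at $s$ with $y(\sigma)>y_j$ have probability at least $(1-\eta)g_0/2-\tau\ge g_0/4$. Hence at most $4\mu_j/g_0$ states per timestep fall in this case.

*Case 2: $y(s)\le y_j$.* When step (b) stops, at any state, every index $i$ satisfies
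$$\tau t_i\le\eta\,t_iu(f_i)+\tau\zeta.\tag{13}$$
Fix $o$. Write $U=t_ou(f_o)$, $\overline a=\mathbb E[\overline p_o\mathbb I_T]$ and $\underline a=\mathbb E[\underline p_o\mathbb I_T]$. By (5) and $\underline a\le\overline a\le U$,
$$\overline\nu_o(s)\le U\le\overline a+\eta U+\tau t_o,\qquad\underline\nu_o(s)\ge\underline a-\eta U-\tau t_o.$$
Using $y_j\ge4\eta$ and (13), we obtain
$$(1-x-3y_j)\overline\nu_o(s)-\underline\nu_o(s)\le(1-x-2y_j)\overline a-\underline a+2\tau\zeta.$$
Every $\sigma\in T_s$ has $y(\sigma)\le y_j$. Therefore
$$d(\sigma)\overline p(\sigma)\le\frac{P(\sigma)\overline\nu(\sigma)}{1-y_j},\qquad d(\sigma)\underline p(\sigma)\ge(1-y_j)P(\sigma)\underline\nu(\sigma).$$
Also, $1-x-2y_j\le(1-x)(1-y_j)^2$. Substituting, taking positive parts and summing over $o$ gives
$$e_{x+3y_j}(s)\le\sum_{\sigma\in T_s}e_x(\sigma)P(s|\sigma)+2m\tau\zeta.$$

Inserting both cases into (12) yields
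$$X_{h+1}(x+3y_j)\le X_h(x)+m\tau\big(4\mu_j/g_0+2\zeta|B|\big).$$
Iterate from $X_1(0)=0$, and note that $3Hy_j=y_{j+1}/2\le1$. For every $h$,
$$X_h(y_{j+1}/2)\le Hm\tau\big(4\mu_j/g_0+2\zeta|B|\big).$$

A segment with $y(\sigma)>y_{j+1}$ contributes at least $\frac12y_{j+1}P(\sigma)|\overline\nu(\sigma)|$ to the left side. Since $y_{j+1}\ge24H\eta$, the choice of $\tau$ gives
$$\mu_{j+1}\le\mu_j/D+\zeta|B|,\qquad\text{and hence}\qquad\mu_J\le D^{-J}+2\zeta|B|\le\frac{\epsilon}{8HC}.\tag{14}$$

**Step 5: The certificate is large.** Put $\tilde\theta(\sigma):=|\underline\kappa(b)\pi(\sigma)|P(\sigma)\,\mathbb I[\sigma\in\mathcal G]$, so that $\tilde\theta\le\theta$. By the definition of $w$,
$$(1-y(\sigma))\tilde\theta(\sigma)\le d(\sigma)|w(\sigma)|\le\tilde\theta(\sigma)\le C\,P(\sigma)|\overline\nu(\sigma)|.$$
Split the segments according to whether $y(\sigma)\le y_J=\epsilon/(8H)$. By (14), for every $h$,
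$$\sum_{\sigma\in\Sigma_h}\big(\tilde\theta(\sigma)-d(\sigma)|w(\sigma)|\big)\le y_J+C\mu_J\le\frac{\epsilon}{4H}.\tag{15}$$

By (11), $\tilde\theta$ is the occupancy measure of the following process. Run $\pi$ while it is alive. On each termination at $s$, also kill it at random, depending on its option, so that the surviving inflow is $\underline\kappa(s)$.

By (5) and (13),
$$|\underline\kappa(s)|\ge(1-2\eta)\,\mathbb E\big[|w|\,\mathbb I_{T_s}\big]-mC\tau\zeta.$$
Together with (15), this bounds the total probability of the random killing by
$$\epsilon/4+2H\eta+mC\tau\zeta|B|\le\epsilon/4+3H\eta.$$
Total rewards are at most 1, so Step 3 gives $\sum_\sigma\tilde\theta(\sigma)r(\sigma)\ge v_n(\pi)-\epsilon/4-3H\eta$.

By (15), replacing $\tilde\theta$ with $d\,|w|$ loses at most another $\epsilon/4$. The final query loses at most $\eta+C\tau\le2\eta$. Therefore
$$L(\pi)\ge v_n(\pi)-\epsilon/2-5H\eta\ge v_n(\pi)-\epsilon.\qquad∎$$

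## E Proof of Corollary 1

*Proof.* Let $K'$ be the number of additional episodes. The dynamics cancel from likelihood ratios between behavior policies, so $\hat\rho$ can be computed without knowing them. Let $A(\rho')$ be the Hellinger affinity between the episode laws of $\rho'$ and $\rho$ in $M$.

Apply Markov's inequality to the square root of the likelihood ratio. It shows that $\rho'$ has likelihood at least that of $\rho$ with probability at most $A(\rho')^{K'}$. Hence $A(\hat\rho)^{K'}\ge\delta/|\mathcal R|$ with probability at least $1-\delta$. On this event, the laws of $K$ episodes under $\rho$ and $\hat\rho$ have total variation distance at most
$$\sqrt{1-A(\hat\rho)^{2K}}\le\sqrt{2K\log(|\mathcal R|/\delta)/K'}\le\delta.$$

We may assume that $n\le K$: otherwise (4) is trivial, and Theorem 4 always uses $K\ge n$. Suppose that a decomposition satisfies (2) for $\hat\rho$. Under $\rho$, the two transcripts in the proof of Lemma 1 then differ with probability at most $1/6+\delta<1/3$. So the retained value is still at least $v_n(\pi)$, as defined for the true $\rho$.

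The upper-bound proofs use verifiability only through Lemma 1. Their conclusions therefore hold, with this benchmark, when the data are drawn from $\hat\rho$. Define $L=0$ on data that are impossible under $\hat\rho$. Passing to the actual data changes probabilities, and expectations of $[0,1]$-valued variables, by at most $\delta$. ∎
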